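# Numerical Rank and the Oracle Complexity of Convex Minimization over a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the maximum of finitely many convex functions over a Euclidean ball. From the numerical rank of the functions, measured by second differences at every tolerance and radius, we form an explicit integer $N(\epsilon)$. One deterministic first-order method, which is told nothing about rank or smoothness, reaches accuracy $\epsilon$ in $O(N(\epsilon))$ oracle calls. Conversely, for every rank function that occurs, no method, even a randomized one, improves on this order in the worst case over the functions of no larger numerical rank. The constants are absolute. In particular, we obtain the optimal order, in every dimension, for functions whose Hessians are bounded by an arbitrary fixed matrix. Only oracle calls are counted; auxiliary convex problems are assumed to be solved exactly.

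**Key Words.** Convexity, numerical rank, oracle complexity, acceleration, cutting planes, universal methods.

## 1. Introduction

Let $f^1,\ldots,f^m:\mathbb R^n\to\mathbb R$ be convex, and let $X$ be a known nonempty compact convex subset of the Euclidean ball of radius $R$ about the origin. We study the problem

$$\text{(M)}\qquad \text{minimize } F(x)=\max_k f^k(x),\qquad \text{subject to } x\in X.$$

For $m=1$, this is ordinary convex minimization. In general, it includes the approximate solution of the inequalities $f^k(x)\le0$, with or without Slater's condition.

Wolkowicz (Ref. 1) treated degenerate convex programs by finding the subspaces along which the constraints are constant. He called the codimension of such a subspace the rank of the function. Since this rank cannot be calculated stably, he introduced a *numerical rank*, which depends on a tolerance and on a radius, and left its further study open. We ask what such a quantity says about the cost of solving a program, and whether an algorithm can profit from it without calculating it.

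We use the following variant of his notion. Let $r(\eta,t)$ be the least codimension of a subspace $W$ such that

$$f^k(x+h)+f^k(x-h)-2f^k(x)\le\eta$$

for all $k$, all $x$, and all $h\in W$ with $\|h\|\le t$. Let $N(\epsilon)$ be the least positive integer $N$ for which

$$\int_0^{RN^{-3/2}} r(\epsilon/N,t)\,\frac{dt}{t}\le N, \tag{1}$$

with $N(\epsilon)=\infty$ if there is none. We prove two statements.

(a) A deterministic method, given only $X$, $R$, and $\epsilon$, solves (M) to accuracy $\epsilon$ with $O(N(\epsilon))$ calls to a first-order oracle (Theorem 5.1).

(b) Let $X$ be the whole ball, and let $r$ be the numerical rank of any finite family of convex functions. Then $N(\epsilon)$ is the optimal order on the class of problems of numerical rank at most $r$. This holds even for randomized methods that know $r$ and use any local oracle (Theorem 6.1).

Thus (1) gives the complexity of every class defined by a numerical rank. For instance, suppose that all Hessians are bounded by a matrix with eigenvalues $\lambda_1,\ldots,\lambda_n$. The complexity then has the order of the least $N$ with

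$$\sum_{i=1}^n\log_+\Big(\frac RN\sqrt{\lambda_i/\epsilon}\Big)\le N, \tag{2}$$

and the method attains it without knowing the matrix.

The classical orders $\epsilon^{-2}$, $\epsilon^{-1/2}$, and $n\log(1/\epsilon)$ go back to Nemirovski and Yudin (Ref. 2) and Nesterov (Ref. 3). The universal methods of Refs. 4 and 5 adapt to unknown Hölder smoothness and are optimal when the dimension is large. Rodomanov and Nesterov (Ref. 6) combined the subgradient and ellipsoid methods. The closest result known to us is that of Obozov and Gasnikov (Ref. 7). They found the order $1+n\log(1+R\sqrt{L/\epsilon}/n)$ for $L$-smooth functions in every dimension, together with its Lipschitz counterpart, and their method needs only $O(n^2)$ operations per iteration. Their order is the case of (2) in which all eigenvalues are equal.

Unequal curvature has been exploited in more special settings. For quadratics, there are spectral bounds for conjugate gradients (Ref. 8). Liu et al. (Ref. 9) obtained faster rates from decaying Hessian spectra for quadratics and for functions with Lipschitz Hessians. Gladin (Ref. 10) gave a cutting-plane method whose cost depends on the number of directions discovered in the gradients. To our knowledge, matching bounds were not available for the classes in (2) with a general spectrum. Statements (a) and (b) also allow the degree of smoothness to change from one direction to another and from one scale to another.

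Section 2 collects the properties of the numerical rank. Section 3 gives a procedure that finds directions of large curvature from rejected steps. Section 4 constructs the centers used for cutting. Section 5 combines the two into an accelerated method of reduction, and Section 6 proves that this method is optimal. Section 7 states the limits of the results.

## 2. Preliminaries

We write $B$ for the Euclidean unit ball, $\mu$ for the optimal value of (M), and $x^*$ for a minimizer. An *$\epsilon$-solution* is a point $y\in X$ with $F(y)\le\mu+\epsilon$. One *oracle call* at $x$ returns $f^k(x)$ and one subgradient of $f^k$ at $x$, for every $k$. Logarithms are natural, and $\log_+s=\max\{0,\log s\}$. In all algorithms and proofs, we rescale $x$ so that $R=1$.

**Definition 2.1.** Let

$$\delta_hf(x)=f(x+h)+f(x-h)-2f(x),\qquad \omega(h)=\max_k\,\sup_{x\in\mathbb R^n}\delta_hf^k(x).$$

For $\eta,t>0$, the *numerical rank* $r(\eta,t)$ of the family $\{f^k\}$ is the least codimension of a subspace $W$ such that $\omega\le\eta$ on $W\cap tB$.

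The function $\omega$ takes values in $[0,\infty]$. It is closed, convex, and even, and $\omega(0)=0$. The rank is nonincreasing in $\eta$ and nondecreasing in $t$.

**Remark 2.1.** A faithfully convex function has the form $g(Ax+b)+a\cdot x+\alpha$, with $g$ strictly convex (Ref. 11). Its second differences vanish along the null space of $A$. If a function is uniformly within $\eta/4$ of such a function, then $r(\eta,t)\le\operatorname{rank}A$. Uniform approximation on a ball is what defines the numerical rank in Ref. 1. Definition 2.1 differs in that it ignores linear terms, treats the functions jointly, and lets $t$ bound the increment rather than the point.

**Lemma 2.1.** We have

$$\omega(sh)\le s\,\omega(h)\quad(0<s\le1),\qquad \omega(sh)\le(s+s^2)\,\omega(h)\quad(s>0). \tag{3}$$

Moreover, (1) holds for every $N\ge N(\epsilon)$.

**Proof.** The first inequality is convexity. For $q=\lceil s\rceil$ and convex $f$,

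$$\delta_{sh}f(x)\le\frac sq\,\delta_{qh}f(x)=\frac sq\sum_{|j|<q}(q-|j|)\,\delta_hf(x+jh).$$

The weights $q-|j|$ sum to $q^2$, and $sq\le s+s^2$. This proves (3).

For $s\ge1$, the first inequality gives $r(\eta/s,t/s)\le r(\eta,t)$. A change of variable now shows that the left side of (1) does not increase when $N$ is replaced by $sN$. □

**Lemma 2.2.** Suppose that (1) holds, and put $\eta=\epsilon/N$, $\tau=N^{-3/2}$. Then there is a symmetric matrix $A$ with

$$0\prec A\preceq I,\qquad \det A\ge e^{-2N},\qquad \omega\le\eta\ \text{ on }(\tau/4)AB.$$

**Proof.** For $j\ge1$, let $r_j=r(\eta,2^{-j}\tau)$, and let $\Pi_j$ be the orthogonal projection onto a subspace that attains $r_j$. By monotonicity and (1),

$$(\log2)\sum_jr_j\le N.$$

In particular, $\Pi_j=I$ for large $j$. Set $A_0=\sum_j4^{1-j}\Pi_j\succ0$. For $b\in B$, the point

$$(\tau/4)A_0b=\sum_j2^{-j}\,(2^{-j}\tau\,\Pi_jb)$$

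lies in the closed convex set $\{\omega\le\eta\}$.

Obtain $A$ from $A_0$ by lowering to 1 each eigenvalue that exceeds 1. Then $AB\subset A_0B$. Since $A_0\succeq4^{1-j}\Pi_j$, at most $r_j$ eigenvalues of $A$ are less than $4^{1-j}$. Hence

$$-\log\det A\le(\log4)\sum_jr_j\le2N.\qquad\square$$

## 3. Calculating the Directions of Large Curvature

The method consists of *runs*, each with a trial integer $N\ge1$. Throughout a run, let

$$M=10^6N,\qquad\sigma=M^{-1/2}.$$

The run maintains a positive definite matrix $H$, initially $I$, and the ellipsoid

$$E=\{h:h^THh\le\sigma^2\}.$$

We try steps within $E$ as though the functions were affine there. When the oracle shows that they are not, we shrink $E$. Curvature is also learned from rejected steps in Ref. 12. The determinant count in Lemma 3.2 is of the kind used for the second-order perceptron (Ref. 13).

**Algorithm A**

*Initialization.* The input is $y,c\in X$ and $\alpha\in[1/(51N),1]$. Call the oracle at

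$$x=(1-\alpha)y+\alpha c.$$

With the subgradients $g^k$ obtained, set

$$\ell^k(u)=f^k(x)+g^k\cdot(u-x),\qquad\ell=\max_k\ell^k.$$

*General step.* Let $u$ minimize $\ell$ over $X\cap(c+E)$. Call the oracle at

$$y^+=(1-\alpha)y+\alpha u.$$

*Case (i).* Suppose that, for some $k$,

$$D=f^k(y^+)-\ell^k(y^+)>N\epsilon\alpha^2.$$

Let $g^+$ be the subgradient of $f^k$ returned at $y^+$, and set

$$p=\frac{\alpha}{D}(g^+-g^k),\qquad H\leftarrow H+\frac{pp^T}{p^TH^{-1}p}. \tag{4}$$

We call this a *reduction*. If the run has now made $10N$ reductions, abandon the run. Otherwise, repeat the general step.

*Case (ii).* Suppose that there is no such $k$. The convex function

$$\xi\mapsto\min\{\ell(v):v\in X\cap(\xi+E)\} \tag{5}$$

is finite on $X+E$, which contains $c$ in its interior. Choose an affine minorant $\varphi$ of (5) with $\varphi(c)=\ell(u)$. Return $y^+$ and $\varphi$.

In Case (i), the subgradient inequality at $y^+$ gives $(g^+-g^k)\cdot(y^+-x)\ge D$. Since $y^+-x=\alpha(u-c)$, this says that $p\cdot(u-c)\ge1$. As $u-c\in E$, we get, before the update,

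$$\sigma^2\,p^TH^{-1}p\ge1. \tag{6}$$

Thus (4) is well defined. It shrinks $E$ and doubles $\det H$. Consequently, at all times,

$$H\succeq I,\qquad\log\det H\le7N. \tag{7}$$

**Lemma 3.1.** The output of Algorithm A satisfies $y^+\in X$ and

$$F(y^+)\le(1-\alpha)F(y)+\alpha\varphi(c)+N\epsilon\alpha^2. \tag{8}$$

In addition, for the rest of the run,

$$\varphi\le\mu\quad\text{on }x^*+E. \tag{9}$$

**Proof.** In Case (ii), $F(y^+)\le\ell(y^+)+N\epsilon\alpha^2$. Since $\ell$ is convex and $\ell\le F$, we obtain (8).

If $\xi\in x^*+E$, then $x^*\in X\cap(\xi+E)$. Hence $\varphi(\xi)\le\ell(x^*)\le\mu$. Later reductions only shrink $E$. □

The next lemma is the only place in the analysis of a run where the numerical rank is used.

**Lemma 3.2.** If (1) holds, then the run is not abandoned.

**Proof.** Consider a reduction, and write $f=f^k$, $g=g^k$. For every $v$, the two subgradient inequalities give

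$$f(y^+)-D-g\cdot v\le f(y^+-v)\le f(y^+)-g^+\cdot v+\delta_vf(y^+).$$

Therefore,

$$(g^+-g)\cdot v\le D+\delta_vf(y^+). \tag{10}$$

Let $A$ be as in Lemma 2.2, let $b\in B$, and take

$$v=4\alpha\sigma Ab=s\,(\tau/4)Ab,\qquad s=0.016\,\alpha N.$$

Since $\alpha N\ge1/51$, we have $s+s^2\le\alpha^2N^2$. By (3),

$$\delta_vf(y^+)\le N\epsilon\alpha^2<D.$$

Now (10) gives $4\sigma\,p\cdot Ab\le2$. As $b$ is arbitrary, $\|\sigma Ap\|\le1/2$.

After $q$ reductions, with vectors $p_1,\ldots,p_q$, relation (6) yields $H\preceq I+\sigma^2\sum_ip_ip_i^T$. Thus,

$$2^qe^{-4N}\le\det(AHA)\le\det\Big(I+\sigma^2\sum_i(Ap_i)(Ap_i)^T\Big)\le e^{q/4}.$$

It follows that $q\le4N/(\log2-1/4)<10N$. □

## 4. Calculating the Centers

The points $c$ supplied to Algorithm A come from a variant of the method of inscribed ellipsoids (Ref. 14). To remove the dependence on the dimension, we replace volume by relative entropy with respect to a Gaussian, an objective used for classification in Ref. 15.

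Fix a compact convex set $Z\subset\mathbb R^d$ on which $\|z\|^2\le5$. Given a polyhedron $P\subset\mathbb R^d$, call a pair $(z,\Sigma)$ *admissible* if

$$z\in Z,\qquad\Sigma\succ0,\qquad z+\Sigma^{1/2}B\subset P.$$

For $w\ge0$, define

$$\Psi(z,\Sigma)=M\|z\|^2+\operatorname{tr}(M\Sigma)-\log\det(M\Sigma)-d,$$

$$V(P,w)=\min\{\Psi(z,\Sigma)+wz_d:(z,\Sigma)\text{ admissible}\},$$

where $z_d$ is the last coordinate of $z$. Each eigenvalue $s$ of $M\Sigma$ contributes $s-1-\log s\ge0$ to $\Psi$. Hence $\Psi\ge0$, and the minimum is attained whenever an admissible pair exists. Otherwise, $V=\infty$. The point $z$ of a minimizing pair is called a *center* for $(P,w)$.

**Lemma 4.1.** Let $z$ be a center for $(P,w)$, and let

$$P'=P\cap\{\xi:a\cdot\xi\le\beta\},\qquad a\ne0,\qquad\beta\le a\cdot z.$$

Then $V(P',w)\ge V(P,w)+1/5$.

**Proof.** Let $(z,\Sigma)$ be minimizing for $P$, and let $(z',\Sigma')$ be admissible for $P'$. Write $\Sigma=LL^T$ and $\Sigma'=L\Lambda^2L^T$, with $\Lambda$ positive and diagonal. Set

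$$G=L\Lambda L^T,\qquad\bar z=(z+z')/2,\qquad e=(z-z')/2,$$

$$\Delta=\tfrac1{16}(\Sigma+\Sigma'-2G)+\tfrac34ee^T,\qquad\bar\Sigma=G+\Delta.$$

Note that $\Sigma+\Sigma'-2G=L(I-\Lambda)^2L^T\succeq0$.

We first show that $(\bar z,\bar\Sigma)$ is admissible for $P$. For a vector $v$, put

$$p=(v^T\Sigma v)^{1/2},\qquad q=(v^T\Sigma'v)^{1/2},\qquad b=\max\{p+v\cdot e,\ q-v\cdot e\}.$$

Then $v\cdot\bar z+b$ is the support function, at $v$, of the convex hull of the two ellipsoids. We have

$$v^TGv\le pq,\qquad p+q\le2b,\qquad pq\le(b-v\cdot e)(b+v\cdot e).$$

Hence

$$v^T\bar\Sigma v\le\tfrac1{16}(p+q)^2+\tfrac34\big(pq+(v\cdot e)^2\big)\le b^2.$$

So the new ellipsoid lies in that convex hull, and therefore in $P$. Also, $\bar z\in Z$.

Next, $\bar\Sigma\preceq(\Sigma+\Sigma')/2+ee^T$, which gives

$$\|\bar z\|^2+\operatorname{tr}\bar\Sigma\le\tfrac12\big(\|z\|^2+\operatorname{tr}\Sigma+\|z'\|^2+\operatorname{tr}\Sigma'\big). \tag{11}$$

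Finally, take $v=a$. Since $a\cdot z'+q\le\beta\le a\cdot z$, we have $a\cdot e\ge q/2$. Thus,

$$a^T\Delta a\ge\frac{(p-q)^2+3q^2}{16}=\frac{(p-2q)^2+2pq}{16}\ge\frac{a^TGa}8.$$

The positive semidefinite matrix $G^{-1/2}\Delta G^{-1/2}$ therefore has an eigenvalue of at least $1/8$, and

$$\det\bar\Sigma\ge\tfrac98\det G=\tfrac98(\det\Sigma\,\det\Sigma')^{1/2}. \tag{12}$$

By (11) and (12),

$$V(P,w)\le\tfrac12\big[V(P,w)+\Psi(z',\Sigma')+wz'_d\big]-\log\tfrac98.$$

Since $2\log(9/8)>1/5$, the result follows. □

We also need to control $V$ when $w$ increases. The homogenization in the next proof has a counterpart for log-concave integrals; see Ref. 16.

**Lemma 4.2.** Let $P$ be defined by at most $T$ inequalities, let $w,s>0$, and let $z$ be a center for $(P,w)$. Put $\kappa=4T+10M$. Then

$$V(P,(1+s)w)\ge V(P,w)+swz_d-\kappa s^2/2.$$

**Proof.** Let $U$ be the span of the normals of $P$, and let $q=\dim U\le T$. Admissibility depends on $\Sigma$ only through its compression $\Sigma_U$ to $U$. By Fischer's determinant inequality, replacing $\Sigma$ by $\Sigma_U\oplus(I/M)$ does not increase $\Psi$. Lowering to $1/M$ any larger eigenvalue preserves admissibility and does not increase $\Psi$ either. So we may take

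$$M\Sigma=A^2\oplus I,\qquad0\prec A\preceq I\ \text{ on }U.$$

Put $\xi=(\sqrt M z,A)$, with the Frobenius norm on $A$. An inequality of $P$ becomes $a\cdot z+\sigma\|Aa\|\le\beta$. Thus the admissible $\xi$ form a convex set, on which $\|\xi\|^2\le5M+q$.

Now use the variables $(\xi',w)$, where $\xi'=w\xi=(\sqrt M z',A')$. They range over a convex cone, and

$$\Psi+wz_d-\kappa\log w=\Big[\frac{\|\xi'\|^2}{w^2}-(\kappa-2q)\log w\Big]-2\log\det A'+z'_d-q. \tag{13}$$

At $(\xi',w)$, the second derivative of the bracket in the direction $(w\zeta,w\theta)$ equals

$$2\|\zeta-2\theta\xi\|^2+\big(\kappa-2q-2\|\xi\|^2\big)\theta^2\ge0.$$

Hence (13) is jointly convex. Minimizing over $\xi'$, we find that $V(P,w)-\kappa\log w$ is convex in $w$.

For all $w'>0$, we have $V(P,w')\le V(P,w)+(w'-w)z_d$. The left derivative of that convex function at $w$ is therefore at least $z_d-\kappa/w$. It follows that

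$$V(P,(1+s)w)\ge V(P,w)+swz_d-\kappa\big(s-\log(1+s)\big).$$

To finish, use $s-\log(1+s)\le s^2/2$. □

## 5. Accelerated Method of Reduction

A run has two phases. Phase I uses cuts alone and reaches accuracy $N\epsilon$. Phase II gains the remaining factor $N$, using the weights of Nesterov's accelerated method (Ref. 3). It makes its cuts in the epigraph, so that they are valid although $\mu$ is unknown. The matrix $H$ and the count of reductions are kept from one phase to the next.

**Algorithm B**

*Phase I.* Let $d=n$, $Z=X$, and $P=\mathbb R^n$. Repeat the following step $10M+1$ times. Find a center $c$ for $(P,0)$, apply Algorithm A with $y=c$ and $\alpha=1$, and set

$$P\leftarrow P\cap\{\xi:\varphi(\xi)\le\varphi(c)\}.$$

Stop early if there is no admissible pair, or if $\varphi$ is constant. Let $y_0$ be a point with least value of $F$ among the points $y^+$ returned.

*Initialization of Phase II.* From now on, measure the values of $F$ and of the returned functions $\varphi$ on the scale

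$$s\mapsto1+(s-F(y_0))/(N\epsilon). \tag{14}$$

Let $d=n+1$, $Z=X\times[0,2]$, $P=\mathbb R^{n+1}$, $y=y_0$, and $j=81$. Define

$$w_j=(M/N)\,j(j+1),\qquad\alpha_j=\frac{w_{j+1}-w_j}{w_{j+1}}=\frac2{j+2}.$$

*General step.* If $j=100N$, return $y$. Otherwise, find a center $(c,\lambda)$ for $(P,w_j)$, and apply Algorithm A to $y,c,\alpha_j$.

*Case (i).* If $\varphi(c)\ge\lambda$, make the *cut*

$$P\leftarrow P\cap\{(\xi,s):\varphi(\xi)\le s\}.$$

*Case (ii).* If $\varphi(c)<\lambda$, set $y\leftarrow y^+$ and $j\leftarrow j+1$.

In either case, repeat the general step.

Note that $\alpha_j\ge2/(100N+1)\ge1/(51N)$, as Algorithm A requires.

**Lemma 5.1.** For every $N$, the run makes $O(N)$ oracle calls. If it is not abandoned, it returns an $\epsilon$-solution.

**Proof.** We first claim that, if Phase I is completed, then

$$F(y_0)\le\mu+N\epsilon. \tag{15}$$

By (8), it suffices to show that $\varphi(c)\le\mu$ at some step. Suppose not. By (9), no $\varphi$ is then constant, and $x^*+E\subset P$ throughout. Thus $(x^*,\sigma^2H^{-1})$ is always admissible, and all $10M+1$ steps are made. By (7),

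$$V(P,0)\le M+7N\le2M.$$

But Lemma 4.1 gives $V(P,0)\ge(10M+1)/5$ at the end. This contradiction proves (15).

Now consider Phase II, on the scale (14). Here $F(y_0)=1$ and $0\le\mu\le1$. The last term of (8) is $\alpha^2$, and the required accuracy is $1/N$. By (9),

$$(x^*+E)\times[\mu,\infty)\subset P$$

at all times. So the pair

$$z=(x^*,\mu+1/M),\qquad\Sigma=\sigma^2H^{-1}\oplus M^{-2}$$

is admissible, and centers exist. Using (7) and $w_j/M\le10100N$, we get

$$V(P,w_j)\le w_j\mu+5M+7N+\log M+10100N\le w_j\mu+6M. \tag{16}$$

We follow the quantity

$$\Phi=V(P,w_j)-w_jF(y).$$

Initially, $\Phi\ge-w_{81}\ge-6642M$. By Lemma 4.1, each cut raises $\Phi$ by at least $1/5$.

Fix any moment of Phase II, and let $T$ be the number of cuts made so far. Consider an earlier occurrence of Case (ii), with index $j$. By (8),

$$w_{j+1}F(y^+)\le w_jF(y)+(w_{j+1}-w_j)\lambda+4M/N.$$

Lemma 4.2, with $s=2/j$, gives

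$$V(P,w_{j+1})\ge V(P,w_j)+(w_{j+1}-w_j)\lambda-2(4T+10M)/j^2.$$

The terms in $\lambda$ cancel in $\Phi$. Case (ii) occurs fewer than $100N$ times, and $\sum_{j\ge81}2/j^2\le1/40$. Hence, at the chosen moment,

$$\Phi\ge-6642M+T/5-(4T+10M)/40-400M.$$

Together with (16), this yields

$$w_j\big(F(y)-\mu\big)+T/10\le10^4M. \tag{17}$$

Since $F(y)\ge\mu$, we conclude that $T\le10^5M$. Algorithm A is thus applied $O(N)$ times in the run. Each application costs at most two oracle calls, plus one for each reduction. This proves the first assertion.

Finally, if $j$ reaches $100N$, then $w_j\ge10^4MN$, and (17) gives $F(y)-\mu\le1/N$. □

**Theorem 5.1.** Suppose that $N(\epsilon)<\infty$. Apply Algorithm B with $N=1,2,4,\ldots$, until a run is completed. The result is an $\epsilon$-solution of (M). The total number of oracle calls is at most an absolute constant times $N(\epsilon)$, and all calls are made at points of $X$.

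**Proof.** By Lemmas 2.1 and 3.2, no run with $N\ge N(\epsilon)$ is abandoned. The values of $N$ that are tried therefore sum to less than $4N(\epsilon)$. Now apply Lemma 5.1. □

**Remark 5.1.** Lemma 3.2 uses second differences only at points of $X$, with increments shorter than $R$. The identity in the proof of Lemma 2.1 then involves only base points in $X+RB$. Theorem 5.1 thus remains true if the supremum in Definition 2.1 is restricted to $x\in X+RB$. With this restriction, $N(\epsilon)$ is always finite, since convex functions on $\mathbb R^n$ are Lipschitz on bounded sets.

**Corollary 5.1.** Consider the convex program

$$\text{(P)}\qquad\text{minimize }f^0(x),\qquad\text{subject to }f^k(x)\le0,\ \ k=1,\ldots,m,\quad x\in X.$$

Suppose that (P) is feasible and that its value $\mu_P$ lies in a known interval $[a,b]$. Form $N(\epsilon)$ from $f^0,\ldots,f^m$. Then, with no constraint qualification, a point $y\in X$ satisfying

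$$f^0(y)\le\mu_P+2\epsilon,\qquad f^k(y)\le\epsilon,\quad k=1,\ldots,m,$$

can be found with $O\big(N(\epsilon)[1+\log_+((b-a)/\epsilon)]\big)$ oracle calls.

**Proof.** The numerical rank of $f^0-s,f^1,\ldots,f^m$ does not depend on $s$. Apply Theorem 5.1 to this family. Either the point returned has value at most $\epsilon$, or the minimum is positive and $s<\mu_P$. The first alternative holds for $s=b$. Now bisect, replacing $b$ by $s$ in the first case and $a$ by $s$ in the second. When $b-a\le\epsilon$, return the point found for $b$. □

## 6. Optimality of the Method

In this section, $X$ is the whole ball. An oracle is *local* if its answer at $x$ depends only on the function in an arbitrarily small neighborhood of $x$. Our hard instances combine nested one-dimensional functions, as in Refs. 2 and 17, with local smoothing, as in Ref. 18. After smoothing, one call may expose several nearly equal pieces. Random positions ensure that it exposes only a few on average.

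**Lemma 6.1.** Let $R=1$, let $N\ge2^{12}$ be an integer, and put $\eta=\epsilon/N$, $\tau=N^{-3/2}$. Suppose that

$$0\le t_1\le\cdots\le t_n\le\infty,\qquad\sum_i\log_+(\tau/t_i)>N.$$

Then there are $k\le n$, numbers $a_i>t_i$ for $i\le k$, and a random differentiable faithfully convex function $f$ with the following two properties.

(a) With $|h|=(\sum_{i\le k}h_i^2/a_i^2)^{1/2}$,

$$\delta_hf(x)\le\eta\min\{|h|,|h|^2/4\},\qquad\text{for all }x,h. \tag{18}$$

(b) A randomized method that makes at most $T$ calls to a local oracle finds an $\epsilon$-solution with probability at most $2^{17}(T+1)/N$.

**Proof.** *Construction.* Let $k$ be the smaller of $\lfloor N/2^{12}\rfloor$ and the number of indices with $t_i<\tau$. For $i\le k$, set

$$b_i=\lceil\log_{64}(\tau/t_i)\rceil,\qquad a_i=64^{1-b_i}\tau,$$

taking $b_i=N$ if $t_i=0$. Then $b_i\ge1$ and $a_i>t_i$. Whichever of the two numbers defines $k$, we have

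$$\sum_{i\le k}b_i\ge N/2^{13}. \tag{19}$$

For $1\le j\le b_i$, let

$$\rho_j=\frac{32^{1-j}}{2\sqrt k},\qquad s_{ij}=\frac{\eta}{2^{j+1}a_i},\qquad\gamma_{ij}=s_{ij}\rho_j.$$

Then

$$\gamma_{ij}\ge\frac{\eta}{8\tau\sqrt k}\ge8\epsilon.$$

Set $c_{i0}=0$, and let the increments $c_{ij}-c_{i,j-1}$ be independent and uniform on $[-\rho_j,\rho_j]$. Define the *pieces* and their maximum by

$$p_{ij}(x)=s_{ij}\max\{x_i-c_{ij},\,c_{ij}-x_i\}-\gamma_{ij}/16,\qquad p=\max_{i,j}p_{ij}.$$

For $l>j$, the number $c_{il}$ is within $\rho_j/16$ of $c_{ij}$. This has two consequences. First, the point $(c_{1b_1},\ldots,c_{kb_k},0,\ldots,0)$, which lies in $B$, satisfies $p\le0$. Second,

$$p_{il}(x)\le p_{ij}(x)/2+\gamma_{ij}/16,\qquad l>j. \tag{20}$$

Each piece is $(\eta/4)$-Lipschitz with respect to $|\cdot|$. Form the Moreau envelope in the first $k$ variables,

$$f_0(x)=\min_v\{p(x-v)+\eta|v|^2/16\}.$$

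This function is convex, differentiable, and $(\eta/4)$-Lipschitz. The minimum is attained with $|v|\le2$, and

$$p-\eta/4\le f_0\le p,\qquad\delta_hf_0\le\min\{\eta|h|/2,\ \eta|h|^2/8\}.$$

Set

$$f(x)=f_0(x)+\beta\sqrt{1+|x|^2},$$

where the constant $\beta\in(0,\eta/8]$ is so small that the last term is at most $\epsilon$ on $B$. That term has second differences at most $\beta\min\{2|h|,|h|^2\}$, so (18) holds. Moreover, $f$ is a strictly convex function of $x_1,\ldots,x_k$, hence faithfully convex, and $\min_Bf\le\epsilon$.

*Disclosure of the pieces.* Fix the random choices of the method. We answer its queries by a procedure that gives away at least as much as the oracle does.

In each coordinate, the numbers $c_{ij}$ are disclosed in order of increasing $j$. Call the first undisclosed piece *active*. The procedure maintains the following situation. Given the history, the active $c_{ij}$ are independent and uniform on known intervals $J_i$ of length at least $\rho_j$, and the later increments retain their original independent distributions. When a piece becomes active, its interval has length $2\rho_j$.

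Given a query $x$, choose a level $\lambda$ so high that

$$p_{ij}(x)\le\lambda,\quad\text{for every active piece and every value }c_{ij}\in J_i. \tag{21}$$

Since $J_i$ has length at least $\rho_j$, relation (21) forces $\lambda\ge7\gamma_{ij}/16$. By (20), it then implies that every undisclosed piece is at most $\lambda$ at $x$.

A *round* lowers $\lambda$ by $2\eta$ and tests, for each active piece, whether $p_{ij}(x)>\lambda$.

*Case (i).* If so, we have a *hit*, and $c_{ij}$ is disclosed.

*Case (ii).* If not, $J_i$ shrinks to the subinterval consistent with this answer. If its length is now less than $\rho_j$, we have a *forfeit*, and $c_{ij}$ is disclosed.

Each test concerns one active variable only, so the stated conditional distribution is preserved. Relation (21) is preserved as well. Indeed, if $c_{ij}$ has just been disclosed, then $2\eta\le\gamma_{ij}/16$, and the new level satisfies $\lambda\ge3\gamma_{ij}/8$. By (20), the next piece is at most

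$$(\lambda+2\eta)/2+\gamma_{ij}/16\le\lambda$$

at $x$, whatever its position.

Continue until one round after the first round with a hit, or until all pieces are disclosed. This takes finitely many rounds, because $\lambda$ stays positive while any piece is active.

Suppose that some piece is still undisclosed at the end. Then a disclosed piece exceeds every undisclosed piece at $x$ by more than $2\eta$. Hence $p$ equals the maximum of the disclosed pieces on $\{x':|x'-x|\le3\}$. These pieces determine $f$ on $\{x':|x'-x|\le1\}$, and so they determine the answer of the oracle. Furthermore, the hit gives $p(x)>3\epsilon$, whence

$$f(x)>2\epsilon\ge\min_Bf+\epsilon.$$

Treating the output as query number $T+1$, we conclude that the method succeeds only if all pieces are disclosed.

*Count of the disclosures.* By (21), a hit requires $c_{ij}$ to lie in a set of length at most $4\eta/s_{ij}$. Its conditional probability is thus at most

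$$4\eta/\gamma_{ij}\le1/(2N).$$

The hits in one round are conditionally independent, and their probabilities sum to at most 1. Conditioning on the first coordinate hit shows that the first round with a hit has at most two hits on average. The next round has at most one on average. The expected total number of hits is therefore at most $3(T+1)$.

This expectation equals the expected sum of the conditional hit probabilities over all tests. If a forfeited piece was tested with probabilities $\pi_1,\pi_2,\ldots$, then $\prod_l(1-\pi_l)<1/2$, since this product is the fraction of its interval that remains. Hence $\sum_l\pi_l>1/2$. The expected number of forfeits is thus at most $6(T+1)$.

By (19) and Markov's inequality, all pieces are disclosed with probability at most $9\cdot2^{13}(T+1)/N$. This proves (b). □

**Theorem 6.1.** Let $r$ be the numerical rank of any finite family of convex functions on $\mathbb R^n$, and let $N(\epsilon)$ be given by (1). Consider the differentiable faithfully convex functions on $\mathbb R^n$ whose numerical rank is at most $r(\eta,t)$ for all $\eta,t>0$. Suppose that a randomized method makes at most $T$ calls to a local oracle and, for each such function, finds an $\epsilon$-solution on the ball $RB$ with probability at least $1/2$. Then

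$$T+1\ge2^{-19}N(\epsilon).$$

**Proof.** It suffices to show that $T+1\ge2^{-18}N$ for every positive integer $N<N(\epsilon)$. This is trivial if $N<2^{12}$. Otherwise, put $\eta=\epsilon/N$ and

$$t_i=\sup\{t>0:r(\eta,t)<i\},\qquad i=1,\ldots,n,$$

with $\sup\varnothing=0$. The integral in (1) equals $\sum_i\log_+(\tau/t_i)$, and it exceeds $N$. Lemma 6.1 gives the bound, provided that its function $f$ has numerical rank at most $r$.

To check this, fix $s,t>0$, and write

$$i-1=r(s\eta,t),\qquad\theta=\max\{s,2\sqrt s\}.$$

If $i>k$, there is nothing to prove, since $f$ depends on $k$ variables. Let $i\le k$. For the given family, $\omega(h)\le s\eta$ implies $\omega(h/\theta)\le\eta$. This follows from the first part of (3) if $s\ge1$, and from the second part if $s<1$. Thus $r(\eta,t/\theta)<i$, and

$$t/\theta\le t_i\le t_l<a_l,\qquad i\le l\le k.$$

Consequently, if $h_1=\cdots=h_{i-1}=0$ and $\|h\|\le t$, then $|h|\le\theta$. By (18),

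$$\delta_hf\le\eta\min\{\theta,\theta^2/4\}\le s\eta.$$

So the numerical rank of $f$ at $(s\eta,t)$ is at most $i-1$. □

The same construction settles classes that are defined by a fixed matrix. By the *complexity* of a class, we mean one plus the least worst-case number of oracle calls.

**Corollary 6.1.** Let $A$ be an $n\times n$ matrix with singular values $s_1\ge\cdots\ge s_n$, and let $0\le\nu\le1$. Consider the problems (M) on $RB$ with $\omega(h)\le\|Ah\|^{1+\nu}$. Their deterministic and randomized complexities both lie within absolute constant factors of the least positive integer $N$ such that

$$\sum_{i=1}^n\log_+\Big(Rs_iN^{-3/2}(N/\epsilon)^{1/(1+\nu)}\Big)\le N. \tag{22}$$

The method of Theorem 5.1 attains this order without knowledge of $A$ or $\nu$.

**Proof.** Use the right singular vectors of $A$ as coordinates, and put $\eta=\epsilon/N$, $t_i=\eta^{1/(1+\nu)}/s_i$. Every problem in the class has $r(\eta,t)\le\operatorname{card}\{i:t_i<t\}$. Hence (22) implies (1).

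If (22) fails and $N\ge2^{12}$, then Lemma 6.1 applies to these $t_i$. Its function belongs to the class, because

$$\delta_hf\le\eta|h|^{1+\nu}\le\|Ah\|^{1+\nu}.\qquad\square$$

**Example 6.1.** Suppose that $\omega(h)\le h^TCh$. This holds, for instance, if $\nabla^2f^k(x)\preceq C$ for all $k$ and $x$. Then (22) becomes (2).

For $C=LI$, we recover the order found in Ref. 7.

For general $C$, the inequality $\log_+s\le s^2$ gives the bound

$$O\big(1+(R^2\operatorname{tr}C/\epsilon)^{1/3}\big).$$

If the eigenvalues are $\lambda_i=Li^{-\beta}$, with $\beta>0$ fixed, then the complexity has the order

$$(LR^2/\epsilon)^{1/(2+\beta)},$$

provided that this quantity lies between 1 and $n$. None of these statements requires the functions to be quadratic or to have continuous Hessians.

**Example 6.2.** Suppose that the $f^k$ are $L$-Lipschitz. Suppose also that they are uniformly within $\delta$ of functions which are affine along a common subspace of codimension $q$. Then $r(\eta,t)\le q$ for $\eta\ge4\delta$, and $r(\eta,t)=0$ for $t\le\eta/(2L)$. Hence

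$$N(\epsilon)\le N_0=1+\lceil q\log_+(2LR/\epsilon)\rceil,\qquad\text{whenever }\delta\le\epsilon/(4N_0).$$

The order is that of a cutting-plane method in $q$ variables, although the exact rank may be $n$ and the subspace is unknown.

## 7. Conclusions

For problem (M) on a ball, the numerical rank determines the worst-case oracle complexity up to absolute constants, and one method attains this complexity for every rank function. The method never calculates a rank, and a completed run is correct whatever the rank may be. Its bound is also stable under perturbation. Suppose that the functions are replaced by convex functions within $\epsilon/(4N(\epsilon))$ of them. Then $\omega$ increases by at most $\epsilon/N(\epsilon)$, so the same bound on the number of calls holds for accuracy $2\epsilon$.

The results have several limits. The constants are large and have not been optimized. The auxiliary problems are convex and need no oracle calls, but we have not analyzed their arithmetic cost or the effect of solving them inexactly. The lower bound concerns the class of functions with a given bound on the numerical rank, and a particular member of the class may be easier. It is proved only for the Euclidean ball; smaller domains can allow faster rates (Ref. 19). Finally, we do not know whether the bisection factor in Corollary 5.1 can be removed when the optimal value of (P) is unknown.
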